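# From Random Labels to Predictors: The Optimal Cost of Using Detected $\mathcal V$-Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing true labels with random labels is a standard check for usable information, and it underlies ordered $\mathcal V$-information growth (O-VIG). We determine how much harder it can be to use this information than to detect it. We consider binary labels and any predictive family whose logits are bounded by $B$ and can be scaled down. Suppose that a test with $m\ge1/\epsilon$ labeled examples separates random labels from every labeling with $\mathcal V$-information at least $\epsilon$. With polynomially many black-box calls, we turn it into a learner that extracts, in expectation, all but $O(B\sqrt\epsilon)$ nats of the $\mathcal V$-information.

For fixed $B$ and $\epsilon$, the learner needs $O(m^2)$ labels if the test is built for one input distribution, and $O(m^{3/2})$ if it is valid for all of them. If a test of the second kind also uses $u\le m^2$ unlabeled inputs, the bound is $O(m\sqrt{m+u})$. If the test certifies a lower bound on the training loss of every dataset, $m$ labels suffice. Each bound is optimal up to a constant in the worst case over families. The reductions also apply to classification error, where they improve the cubic bound of Kothari and Livni. Finally, we convert aggregate O-VIG itself into test performance at the same sample size, given the label marginal. It follows that O-VIG can miss information that polynomially smaller samples reveal.

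## 1 INTRODUCTION

The $\mathcal V$-information from $X$ to $Y$ is the reduction in log-loss that a predictive family $\mathcal V$ achieves by looking at $X$ (Xu et al., 2020). Its empirical version is hard to interpret, because rich families also fit labels that carry no information (Zhang et al., 2017). Ghosh and Motani (2025) respond by training on both true and random labels. They call the difference VI-Growth, and its maximum over nested families O-VIG. Their lower-bound guarantee rests on a monotonicity assumption, P-progressiveness. Their experiments also show something that their theory does not address: O-VIG tracks test accuracy.

This raises a general question. If a procedure can tell true labels from random ones, from how many examples can the labels be predicted? The two sample sizes need not agree. For linear regression with isotropic inputs in dimension $d$, order $\sqrt d$ examples reveal how well the best model performs, while finding it takes order $d$ (Kong and Valiant, 2018). Quadratic relations between testing and estimation are known in several nonparametric models (Gerber and Polyanskiy, 2024), and Blais et al. (2021) compare testing with learning for classes with suitable shattered sets. These results do not limit the savings for an arbitrary family, particularly when computation is restricted.

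The closest earlier work is on learning versus refutation. Vadhan (2017) and Kothari and Livni (2018) show that separating structured labels from random ones is polynomially equivalent to learning. At fixed accuracy, Kothari and Livni turn a test with $m$ examples into an agnostic learner with $O(m^3)$ examples. This is the best general bound that we know of. We find that the optimal exponent is $2$, $3/2$ or $1$, according to what the test guarantees.

**Contributions:** For binary labels and bounded logits, we prove the following.

1. At fixed accuracy, a test for one input distribution yields a learner with $O(m^2)$ labels (Theorem 4).
2. A distribution-free test with $u\le m^2$ unlabeled inputs yields a learner with $O(m\sqrt{m+u})$ labels (Theorem 3).
3. Any bound on the fit that is valid for every dataset yields a learner with no increase in sample size. The bound need not be convex or stable (Theorem 2).
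4. Histograms attain each of these bounds, so no other reduction can do better (Theorem 5).
5. Given the label marginal, aggregate O-VIG of size $\gamma$ over $k$ families yields a predictor that gains $2\gamma^2/B^2-(\log k)/m$ nats. P-progressiveness is not needed (Theorem 6).

Theorem 1 states the first three results for $\mathcal V$-information, assuming that logits can be scaled down.

## 2 BACKGROUND

### 2.1 $\mathcal V$-Information

Labels take values in $\{-1,+1\}$. A logit function $h$ gives label $y$ the probability $1/(1+e^{-yh(x)})$. Its log-loss is $L(h)=\mathbb E\,\ell(Yh(X))$, where $\ell(t)=\log(1+e^{-t})$. We describe a predictive family $\mathcal V$ by its set $\mathcal G$ of logit functions.

**Definition 1 ($\mathcal V$-information).** *Let $H_{\mathcal V}(Y|X)=\inf_{g\in\mathcal G}L(g)$, and let $H_{\mathcal V}(Y)$ be the infimum over constant $g\in\mathcal G$. Then $I_{\mathcal V}=H_{\mathcal V}(Y)-H_{\mathcal V}(Y|X)$.*

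**Definition 2 (VI-Growth).** *Let $\widehat H_{\mathcal V}(S)$ be the infimum of the average training loss on $S$. For $S\sim P^m$ and $S'\sim(P_XP_Y)^m$, the aggregate VI-Growth is*
$$IG^m_{\mathcal V}=\mathbb E\big[\widehat H_{\mathcal V}(S')-\widehat H_{\mathcal V}(S)\big].$$
*The aggregate O-VIG of $\mathcal V_1\subset\dots\subset\mathcal V_k$ is $\max_j IG^m_{\mathcal V_j}$.*

This agrees with the definition of Ghosh and Motani, because the terms involving only labels have equal expectations.

### 2.2 Assumptions

For statements about $I_{\mathcal V}$, we assume that $\mathcal G$ is:

- **Bounded:** its functions take values in $[-B,B]$, where $B\ge2$, and it contains the constants in this interval.
- **Scalable:** $sg\in\mathcal G$ whenever $g\in\mathcal G$ and $0\le s\le1$.

For example, one can take all networks of a given architecture with an affine output layer and logits bounded by $B$.

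Theorems 2–4 need less. They allow any class $\mathcal G$ of functions into $[-B,B]$, with $B>0$, and any **admissible loss**. This means a twice differentiable $\ell:[-B,B]\to[0,\infty)$ with
$$\ell(0)\le1,\qquad -1\le\ell'\le0,\qquad 0\le\ell''\le1 .$$
Log-loss is admissible. So is $\ell(t)=(1-t)/2$ with $B=1$, which is the classification error of a randomized prediction with mean $h(x)$.

All procedures are measurable. The letter $C$ denotes an absolute constant that may change from line to line.

## 3 THE PROPOSED REDUCTIONS

### 3.1 Motivation

All three reductions use one device. After making a prediction, we replace the label by a random sign whose mean is the residual. If the predictions are poor, these signs correlate with some member of $\mathcal G$, unless the predictions are miscalibrated, which we control directly. The test is then able to expose the remaining error.

1. **Certified fits.** A bound valid for every dataset remains valid when the signs are generated adaptively. One online pass is therefore enough. Our forecaster uses the potential of Cover (1965), with the randomized rounding and random playouts of Cesa-Bianchi and Shamir (2011). Rakhlin and Sridharan (2015) use semidefinite relaxations in such forecasters. We allow an arbitrary upper bound by treating clipped predictions separately, in the spirit of defensive forecasting (Vovk et al., 2005).

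2. **Distribution-free tests.** Such a test also works on distributions supported on our own dataset. Resampling produces repeated inputs, however, and repeats reveal that the labels are fixed. We hide the repeats among heavily weighted decoys with fresh random labels. This is the lower-bound construction for closeness testing (Batu et al., 2013; Valiant, 2011; Bhattacharya and Valiant, 2015), used here as an algorithm. It turns the test into a certified fit.

3. **Tests for one input distribution.** The usual hybrid argument gives advantage $1/m$, and boosting then needs order $m^2$ rounds. We telescope logarithms instead, which is related to the entropy-based next-bit prediction of Vadhan and Zheng (2012). Each round gains order $1/m$ nats, so order $m$ rounds suffice. The relabeling and potential follow Kalai and Kanade (2009).

### 3.2 Detectors, Refuters and Certifiers

*Random labels* are uniform and independent of the inputs. Write
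$$\operatorname{cor}(P)=\sup_{g\in\mathcal G}\mathbb E_P[Yg(X)],$$
and write $\operatorname{cor}(S)$ for this quantity at the empirical distribution of $S$.

**Definition 3 (Detector and refuter).** *An $\epsilon$-detector for $P_X$ is a randomized algorithm that receives $m$ i.i.d. labeled examples with input marginal $P_X$. It outputs $1$ with probability at most $1/3$ on random labels, and with probability at least $2/3$ whenever $I_{\mathcal V}\ge\epsilon$. It may depend on $P_X$ and sample from it.*

*A distribution-free detector is a single algorithm that meets both requirements for every $P_X$, using only $m$ labeled examples and $u$ unlabeled inputs.*

*A $\delta$-refuter is defined in the same way, with $\operatorname{cor}(P)\ge\delta$ in place of $I_{\mathcal V}\ge\epsilon$.*

Any estimator of $I_{\mathcal V}$ with error below $\epsilon/2$, with probability $2/3$, gives a detector. So does any permutation test with the required level and power, however it trains its models.

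**Definition 4 (Certifier).** *A certifier is a randomized algorithm $U$ on datasets of size $n$, with values in an interval of length $2B$, such that $\mathbb E\,U(S)\ge\operatorname{cor}(S)$ for every $S$. Its value on $P_X$ is its expectation on $n$ i.i.d. inputs from $P_X$ with random labels.*

**Definition 5 (Excess loss).** *A learner with output $\hat h$ has excess loss $\mathbb E L(\hat h)-\inf_{g\in\mathcal G}L(g)$. We do not require $\hat h\in\mathcal G$.*

For log-loss, excess loss $\gamma$ means that the learner extracts $I_{\mathcal V}-\gamma$ nats.

## 4 THEORETICAL RESULTS

### 4.1 From Detection to Prediction

**Theorem 1.** *Let $\mathcal V$ be bounded and scalable, let $0<\epsilon\le1/16$, and let $m\ge1/\epsilon$. In each case below, there is a learner with $n$ labeled examples and excess log-loss at most $CB\sqrt\epsilon$.*

*(a) Given an $\epsilon$-detector for $P_X$ with $m$ labels, one can take $n\le Cm^2\log(1/\epsilon)$.*

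*(b) Given a distribution-free $\epsilon$-detector with $m$ labels and $u\le m^2$ unlabeled inputs, one can take $n\le Cm\sqrt{m+u}$.*

*(c) Suppose an algorithm computes $\underline H(S)\in[0,\widehat H_{\mathcal V}(S)]$ for every dataset of size $m$, and $\mathbb E\,\underline H\ge\log2-\epsilon$ on inputs from $P_X$ with random labels. Then one can take $n=m$.*

*The guarantee holds for every distribution in (b), and for every distribution with marginal $P_X$ in (a) and (c). The learner accesses $\mathcal V$ only through the given algorithm. It makes $\operatorname{poly}(m)$ calls for training and for each prediction.*

Apart from these calls, the learners do only polynomially many arithmetic and sampling operations. Theorem 1 therefore also relates the sample complexities of polynomial-time algorithms. It follows from the next three results, which hold for every admissible loss.

**Theorem 2 (Certifiers).** *Let $U$ be a certifier on $n$ points, and let $0<\eta\le B$. There is a learner with $n$ examples whose excess loss, on every $P$, is at most $\eta$ plus the value of $U$ on $P_X$. It makes $O(n^3B^2/\eta^2)$ calls per prediction.*

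**Theorem 3 (Distribution-free refuters).** *Let $0<\delta\le B/2$, $m\ge B^2/\delta^2$ and $u\le m^2$. A distribution-free $\delta$-refuter with $m$ labels and $u$ unlabeled inputs yields a certifier on $n\le Cm\sqrt{m+u}$ points whose value on every $P_X$ is at most $C\delta$. It therefore yields a learner with $n$ examples, $\operatorname{poly}(m)$ calls and excess loss at most $C\delta$.*

**Theorem 4 (Refuters for one marginal).** *Let $0<\delta\le B/2$ and $m\ge B^2/\delta^2$. A $\delta$-refuter for $P_X$ with $m$ labels yields a learner with at most $Cm^2\log(B/\delta)$ labels and $\operatorname{poly}(m)$ calls. Its excess loss is at most $C\delta$ on every distribution with marginal $P_X$.*

**Remark 1.** For Boolean classes and unlimited computation, the exponent $3/2$ can be read off from a shattered set and the lower bounds for closeness testing. Theorem 3 obtains it by an efficient reduction, without finding such a set.

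**Remark 2.** Theorem 2 has a converse for classification error. Suppose a distribution-free learner has excess error $\delta$ with $n$ examples. On a dataset of size $N=\lceil n/\delta\rceil$, train it on $n$ resampled points, and let $J$ be its correlation with all $N$ labels. Then $J+2\delta$ is a certifier. Its value is at most $3\delta$, since random labels that were not resampled contribute zero in expectation. Thus, up to constant factors in a fixed accuracy, efficient certification and efficient distribution-free learning need the same order of examples.

### 4.2 Optimality

Let $d$ be even. The histogram family $\mathcal V_d^{\rm hist}$ consists of all logits $[0,1]\to[-B,B]$ that are constant on each of $d$ equal cells.

**Theorem 5.** *The histogram family has the following properties.*

*(i) For $1\le v\le d$ and $0<\delta\le B$, it has a distribution-free $\delta$-refuter with $v$ unlabeled inputs and $O\big(B^2d/(\delta^2\sqrt v)\big)$ labels. For $B\ge2$, this is also a $(\delta/2)$-detector.*

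*(ii) Exact training meets the hypothesis of Theorem 1(c) when $m\ge B^2d/\epsilon^2$.*

*(iii) For $B\ge2$, any learner with excess log-loss at most $1/4$ on all distributions with uniform inputs needs at least $d/5$ labels, even if it knows $P_X$.*

Fix $B$ and a sufficiently small $\epsilon$. Taking $v=d$ gives $m\asymp\sqrt d$, which matches Theorem 1(a). Taking $d^{2/3}\le v\le d$ gives $m\sqrt{m+v}\asymp d$, which matches (b). At $v\asymp d^{2/3}$, the unlabeled inputs can be obtained by discarding labels, so the exponent $3/2$ is optimal. Part (ii) matches (c).

**Remark 3.** For classification error, Theorem 3 is also optimal in $\delta$. When $(d/\delta^2)^{2/3}\le v\le d$, part (i) gives $m\sqrt{m+v}\asymp d/\delta^2$. For small $\delta$, this is the number of examples needed to learn a class of VC dimension $d$ to excess error $O(\delta)$ (Devroye et al., 1996, Chapter 14).

### 4.3 Relation to VI-Growth

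The preceding results assume a test that works for every labeling. VI-Growth gives a guarantee from a gap on a single distribution. The argument is a log-loss version of Cover's.

**Theorem 6.** *Let $\mathcal V_1,\dots,\mathcal V_k$ have logits in $[-B,B]$, and let $\beta>0$. There is a learner that knows $P_Y$, uses $m$ examples, and satisfies*
$$H(Y)-\mathbb E L(\hat h)\ \ge\ \beta\max_j IG^m_{\mathcal V_j}-\frac{\beta^2B^2}{8}-\frac{\log k}{m}$$
*for every $P$ with that label marginal. It evaluates at most $2km$ optimal training losses per prediction.*

If O-VIG is at least $\gamma>0$, the choice $\beta=4\gamma/B^2$ gains $2\gamma^2/B^2-(\log k)/m$ nats.

**Corollary 6.1.** *Let $B\ge2$. For any $m$ and any $k$ families on $[0,1]$ with logits in $[-B,B]$, there is a distribution with $I_{\mathcal V_d^{\rm hist}}\ge1/2$ and*
$$\max_j IG^m_{\mathcal V_j}\le B\sqrt{\frac md+\frac{\log k}{2m}}.$$

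For fixed $B$, O-VIG can therefore vanish throughout $\log k\ll m\ll d$, although $O(d^{2/3})$ examples detect the information.

## 5 REFLECTIONS

At fixed accuracy, comparing with random labels can save at most a square root over learning. Without extra knowledge of the inputs, it can reduce the sample size only to its $2/3$ power. Both limits hold for every bounded, scalable family, and they persist under polynomial-time constraints. VI-Growth lies at the other extreme: a substantial gap already implies that prediction is possible at the same sample size.

The results have limitations. We treat only binary labels and bounded logits. Detection at level $\epsilon$ gives excess loss $O(B\sqrt\epsilon)$, and we do not know whether this square root, or the logarithm in Theorem 4, is necessary. Optimality is in the worst case over families. The learners are improper, and their polynomial running times are not intended to be practical. Finally, Theorem 1(c) needs a lower bound on the optimal training loss, and Theorem 6 needs its exact value. Gradient descent does not generally supply either, although it may be used freely inside a detector.

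## A Summary of Supplementary Materials

Appendix B gives two elementary lemmas. Appendix C proves Theorems 2–4 and deduces Theorem 1. Appendix D proves the results on optimality and VI-Growth. Unless stated otherwise, $\xi$ denotes a vector of independent uniform signs. We write $\kappa(t)=\max\{-B,\min\{t,B\}\}$.

## B Proofs of Basic Properties

Call $r$ a *residual* at $(h,y)\in\mathbb R\times\{\pm1\}$ if
$$r=-y\,\ell'(y\kappa(h))\quad\text{when }yh\le B,\qquad 0\le yr\le-\ell'(B)\quad\text{when }yh>B .$$
Every residual lies in $[-1,1]$.

**Lemma 1.** *For every residual $r$ at $(h,y)$ and every $|a|\le B$,*
$$\ell(y\kappa(h))-\ell(ya)\le r\,(a-\kappa(h)).$$

*Proof.* By convexity, the left side is at most $-\ell'(y\kappa(h))\,(ya-y\kappa(h))$. This is the claim when $yh\le B$. When $yh>B$, the last factor is $ya-B\le0$. Replacing $-\ell'(B)$ by the smaller number $yr$ then only increases the bound. □

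**Lemma 2.** *For log-loss and a bounded, scalable family, every distribution satisfies*
$$\frac{\operatorname{cor}(P)^2}{2B^2}\le\log2-H_{\mathcal V}(Y|X)\le\frac{\operatorname{cor}(P)}2 .$$

*Proof.* We have $\log2-t/2\le\ell(t)\le\log2-t/2+t^2/8$. The first inequality gives the upper bound. For the lower bound, take $g$ with $a=\mathbb E[Yg(X)]\ge0$, and put $s=2a/B^2\le1$. Then
$$L(sg)\le\log2-\frac{sa}2+\frac{s^2B^2}8=\log2-\frac{a^2}{2B^2}.\qquad\square$$

## C Proofs of the Reductions

### Proof of Theorem 2

Fix inputs $x=(x_1,\dots,x_n)$ and labels $y_1,\dots,y_n$. For signs $\sigma_1,\dots,\sigma_i$, define
$$M_i=n\,\mathbb E\,U(x;\sigma_1,\dots,\sigma_i,\xi_{i+1},\dots,\xi_n),$$
averaging over $\xi$ and the coins of $U$. Then $M_i=M_{i-1}+\sigma_i\Delta_i$, where $\Delta_i$ depends only on $x$ and $\sigma_{<i}$. It is the expectation of $n/2$ times the difference between the outputs of $U$ with $\sigma_i=+1$ and with $\sigma_i=-1$.

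At step $i$, do the following.

1. Average $\lceil(nB/\eta)^2\rceil$ independent such scaled differences to obtain $h_i$. Each has absolute value at most $nB$, so $\mathbb E|h_i-\Delta_i|\le\eta$.
2. Predict $\kappa(h_i)$.
3. Observe $y_i$. Set $r_i=-y_i\ell'(y_i\kappa(h_i))\mathbf 1\{y_ih_i\le B\}$, and draw a sign $\sigma_i$ with conditional mean $r_i$.

The number $r_i$ is a residual. Moreover,
$$r_i\,(h_i-\kappa(h_i))\le0. \tag{1}$$
Indeed, if $h_i>B$, then $r_i=0$ for $y_i=+1$ and $r_i\le0$ for $y_i=-1$. The case $h_i<-B$ is symmetric, and otherwise the second factor vanishes.

Fix $g\in\mathcal G$. Lemma 1 and (1) give
$$
\begin{aligned}
\mathbb E\sum_i\big[\ell(y_i\kappa(h_i))-\ell(y_ig(x_i))\big]
&\le\mathbb E\sum_i r_i\,(g(x_i)-h_i)\\
&\le\mathbb E\sum_i\sigma_ig(x_i)-\mathbb E\sum_i\sigma_i\Delta_i+n\eta\\
&\le\mathbb EM_n-\mathbb E[M_n-M_0]+n\eta=M_0+n\eta .
\end{aligned}\tag{2}
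$$
The last inequality uses that the certifier is valid for every sign vector.

To obtain a learner, draw $n$ examples and a uniform index $I$. Given a query point, substitute it for $x_I$, run steps $1,\dots,I$, and return $\kappa(h_I)$. This never uses $y_I$. The expected test loss is therefore the expected average online loss on an i.i.d. sample. Dividing (2) by $n$ and averaging over the sample proves the theorem. □

### Proof of Theorem 3

Put $v=m+u\le2m^2$ and $C_0=1000$. Define
$$\theta=\frac mv,\qquad K=C_0v,\qquad n=\lceil C_1m\sqrt v\,\rceil,\qquad\lambda=\frac Kn ,$$
where $C_1\ge8C_0$ is an absolute constant chosen in Step 3. Then
$$\lambda\le\tfrac14,\qquad \sqrt{C_0K}\le\frac nm,\qquad\theta\lambda\le\frac1{\sqrt m}. \tag{3}$$

**Step 1: one trial.** Given $(x_i,\sigma_i)_{i\le n}$, declare each index a *decoy* independently with probability $\lambda$. Give decoys weight $w_i=1$ and the other, *regular*, indices weight $w_i=\lambda$.

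Index $i$ independently contributes $\operatorname{Poi}(w_i)$ unlabeled copies of $x_i$ and $\operatorname{Poi}(\theta w_i)$ labeled copies. Labeled copies of a regular index get the label $\sigma_i$. Those of a decoy get independent uniform labels.

If there are at least $m$ labeled and $u$ unlabeled copies, run the refuter on uniformly random ordered selections of these sizes. Otherwise output $0$. Let $\Psi(\sigma)$ be the probability of output $1$.

Let $W=\sum_iw_i$, and let $Q$ be the distribution that picks index $i$ with probability $w_i/W$ and labels it as above. Given the weights and the two total counts, the refuter receives i.i.d. samples from $Q$ and from $Q_X$. Since $W\ge K$, Chebyshev's inequality bounds the probability of a shortage of copies by $8/C_0$, for any weights.

**Step 2: correlated labels.** Put $\delta_1=4\delta+2B/m$, and suppose that $\frac1n\sum_i\sigma_ig(x_i)\ge\delta_1$ for some $g\in\mathcal G$.

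The number of decoys has mean $K$ and variance at most $K$. The sum $Z=\sum_{i\text{ regular}}\sigma_ig(x_i)$ has mean at least $(1-\lambda)n\delta_1$ and variance at most $KB^2$. By Chebyshev's inequality and (3), with probability at least $1-2/C_0$,
$$W\le3K,\qquad Z\ge\tfrac34n\delta_1-B\sqrt{C_0K}\ge3n\delta .$$
On this event, $\mathbb E_Q[Yg(X)]=\lambda Z/W\ge\delta$. Hence
$$\Psi(\sigma)\ge\tfrac23(1-10/C_0)=0.66. \tag{4}$$

**Step 3: the mean on random labels.** Now let $\sigma$ be uniform. Compare the trial with a reference trial in which every labeled copy gets a fresh uniform label. Given the weights, the reference trial supplies random labels, so it outputs $1$ with probability at most $1/3$.

For each index, record its unlabeled count $a$, its labeled count $j$, and its label string $s\in\{\pm1\}^j$. The output depends only on these records, the fixed inputs, and independent coins. The records are i.i.d., with law $p_1$ in the actual trial and $p_0$ in the reference trial.

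Let $\pi_\mu$ be the Poisson mass function with mean $\mu$, and let $\nu_j$ be uniform on the constant strings of length $j$. Then
$$p_1-p_0=(1-\lambda)\,\pi_\lambda(a)\,\pi_{\theta\lambda}(j)\,\big(\nu_j(s)-2^{-j}\big),\qquad p_0\ge\lambda\,\pi_1(a)\,\pi_\theta(j)\,2^{-j}.$$
The difference vanishes for $j\le1$. For $j\ge2$, we have $\sum_s(\nu_j(s)-2^{-j})^2\le1/2$. Therefore
$$
\begin{aligned}
\chi^2(p_1\|p_0)&\le\frac1\lambda\sum_{a\ge0}\frac{\pi_\lambda(a)^2}{\pi_1(a)}\sum_{j\ge2}2^{j-1}\frac{\pi_{\theta\lambda}(j)^2}{\pi_\theta(j)}\\
&\le\frac{e^2}{2\lambda}\sum_{j\ge2}\frac{(2\theta\lambda^2)^j}{j!}\ \le\ 9\theta^2\lambda^3 .
\end{aligned}
$$
The Kullback–Leibler divergence between the two collections of records is thus at most
$$9n\theta^2\lambda^3=\frac{9C_0^3m^2v}{n^2}\le\frac{9C_0^3}{C_1^2}.$$
Choose $C_1$ so that Pinsker's inequality bounds their total variation distance by $1/15$. For every input sequence, we obtain
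$$\mathbb E\,\Psi(\xi)\le0.4. \tag{5}$$

**Step 4: the variance on random labels.** Write the output of a trial as $T_\omega(\sigma)$, where $\omega$ contains all its randomness. It depends only on the signs in the set $D(\omega)$ of regular indices having a labeled copy. Each index belongs to this set with probability at most $\theta\lambda$.

The Fourier–Walsh coefficient $\widehat T_\omega(A)$ vanishes unless $A\subseteq D(\omega)$. For $A\ne\varnothing$, the Cauchy–Schwarz inequality gives
$$\widehat\Psi(A)^2=\big(\mathbb E_\omega\widehat T_\omega(A)\mathbf 1\{A\subseteq D(\omega)\}\big)^2\le\theta\lambda\,\mathbb E_\omega\widehat T_\omega(A)^2 .$$
Summing over $A\ne\varnothing$ and using Parseval's identity and (3),
$$\operatorname{Var}\Psi(\xi)\le\theta\lambda\le1/\sqrt m. \tag{6}$$

**Step 5: the certifier.** Let $\bar T$ be the average of $\lceil\sqrt m\,\rceil$ independent trials on the same dataset, and put
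$$U=\delta_1+\frac{10B}{\sqrt m}+B\,\mathbf 1\{\bar T\ge1/2\}.$$
If $\operatorname{cor}(S)\le\delta_1$, then $U\ge\operatorname{cor}(S)$. Otherwise, (4) and Chebyshev's inequality give $\Pr(\bar T<1/2)\le10/\sqrt m$, so $\mathbb EU\ge B\ge\operatorname{cor}(S)$. Thus $U$ is a certifier.

On random labels, (5) and (6) give $\mathbb E\bar T\le0.4$ and $\operatorname{Var}\bar T\le2/\sqrt m$. Hence $\Pr(\bar T\ge1/2)\le200/\sqrt m$. Since $B/\sqrt m\le\delta$, the value of $U$ is at most $C\delta$. Theorem 2 with $\eta=\delta$ finishes the proof. □

### Proof of Theorem 4

**Step 1: a potential.** Extend $\ell$ to a function $\phi$ on $\mathbb R$ by setting
$$\phi'(t)=\ell'(-B)\quad(t<-B),\qquad\phi'(t)=\min\{0,\ell'(B)+t-B\}\quad(t>B).$$
Then $\phi'$ is $1$-Lipschitz, $\phi(0)\le1$ and $\phi\ge-1/2$. Put $\Phi(h)=\mathbb E\phi(Yh(X))$.

The number $r=-Y\phi'(Yh(X))$ is a residual. Draw a sign $\sigma$ with conditional mean $r$, and let $Q_h$ be the law of $(X,\sigma)$. Its input marginal is still $P_X$.

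Call $h$ *good* if
$$\operatorname{cor}(Q_h)<\delta\qquad\text{and}\qquad-\mathbb E[\sigma\kappa(h(X))]\le\delta .$$
By Lemma 1, a good $h$ satisfies $L(\kappa\circ h)\le\inf_{\mathcal G}L+2\delta$.

For any function $q$ with $|q|\le1/3$, smoothness of $\phi$ and the inequality $\log(1+z)\le z-z^2/4$ for $|z|\le1/3$ give
$$\Phi(h+q/2)\le\Phi(h)-\tfrac12\mathbb E\big[\sigma q(X)-q(X)^2/4\big]\le\Phi(h)-\tfrac12\mathbb E\log(1+\sigma q(X)). \tag{7}$$

**Step 2: a test for bad predictors.** Reduce both error probabilities of the refuter to $1/6$ by a constant number of repetitions. Let $T_h$ output $1$ if this refuter does, or if the sample mean of $-\sigma\kappa(h(X))$ exceeds $\delta/2$.

Use $m'=Cm\ge24B^2/\delta^2$ examples. By Chebyshev's inequality, $T_h$ outputs $1$ with probability at most $1/3$ on random labels. If $h$ is not good, it outputs $1$ with probability at least $5/6$ on $Q_h$.

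**Step 3: one round.** Let $F=1+\Pr(T_h=1)\in[1,2]$, regarded as a function of the dataset, and set
$$M_i=\mathbb E_\xi F(x_1,\dots,x_{m'};\sigma_{\le i},\xi_{>i}).$$

Draw $m'$ fresh examples from $Q_h$ and a uniform index $I$. Also draw and store $m'$ independent *playouts*, each consisting of signs $\xi_{>I}$ and coins for $T_h$. Any samples that the refuter draws from $P_X$ count as coins.

For a query $x$ and a sign $s$, replace example $I$ by $(x,s)$ and the later labels by those of a playout. Let $\widehat M^s(x)$ be one plus the average output of $T_h$ over the playouts. Define
$$q(x)=\frac{\widehat M^+(x)-\widehat M^-(x)}{\widehat M^+(x)+\widehat M^-(x)}\in\Big[-\frac13,\frac13\Big].$$
Then $1+sq(x)=2\widehat M^s(x)/(\widehat M^+(x)+\widehat M^-(x))$.

Substitute a fresh $(X,\sigma)\sim Q_h$ at position $I$. The resulting sample again has law $Q_h^{m'}$. Over the playouts, $\widehat M^\sigma$ has mean $M_I$ and variance at most $1/(4m')$, while $(\widehat M^++\widehat M^-)/2$ has mean $M_{I-1}$. On $[1,2]$, the second derivative of $\log$ lies in $[-1,0]$. Hence
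$$
\begin{aligned}
\mathbb E\log(1+\sigma q(X))&\ge\mathbb E[\log M_I-\log M_{I-1}]-\frac1{8m'}\\
&=\frac1{m'}\Big(\mathbb E\log F-\mathbb E\log M_0-\frac18\Big).
\end{aligned}
$$
Jensen's inequality gives $\mathbb E\log M_0\le\log(4/3)$. If $h$ is not good, the inequality $\log(1+p)\ge p\log2$ on $[0,1]$ gives $\mathbb E\log F\ge\frac56\log2$. The bracket then exceeds $1/8$. By (7),
$$\mathbb E\,\Phi(h+q/2)\le\Phi(h)-\frac1{16m'}. \tag{8}$$

**Step 4: iteration.** Start from $h_0=0$ and repeat $h_{t+1}=h_t+q_t/2$, using fresh examples in each round. Let $\tau$ be the first time that $h_t$ is good. The potential starts at most at $1$ and never falls below $-1/2$. Summing (8) up to time $\min\{\tau,48m'\}$ gives
$$\mathbb E\min\{\tau,48m'\}\le24m'.$$
With probability at least $1/2$, one of the first $48m'$ iterates is therefore good.

Make $\lceil\log_2(B/\delta)\rceil$ independent runs. Among all clipped iterates, select the one with least loss on $m^2$ fresh examples. The probability that no iterate is good is at most $\delta/B$. Losses lie in an interval of length $2B$, and there are at most $Cm^2$ candidates. By Hoeffding's maximal inequality, the excess loss is at most
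$$2\delta+2B\cdot\frac\delta B+\frac{CB\sqrt{\log(Cm)}}m\le C\delta .$$

The total number of labels is at most $Cm^2\log(B/\delta)$. If the values of $h_t$ at the stored inputs are kept, computing $h_{t+1}(x)$ from $h_t(x)$ takes $O(m)$ calls. The total number of calls is therefore polynomial. □

### Proof of Theorem 1

Put $\delta=2B\sqrt\epsilon\le B/2$. We first turn an $\epsilon$-detector into a $\delta$-refuter of the same kind, increasing its sample sizes by a constant factor.

Reduce its errors to $1/6$. Also output $1$ if the mean of $\lceil24/\epsilon\rceil$ labels has absolute value above $\sqrt\epsilon/2$. By Chebyshev's inequality, the combined test outputs $1$ with probability at most $1/3$ on random labels. It outputs $1$ with probability at least $5/6$ if $|\mathbb EY|>\sqrt\epsilon$.

It remains to consider $|\mathbb EY|\le\sqrt\epsilon$ and $\operatorname{cor}(P)\ge\delta$. Bounding Kullback–Leibler divergence by $\chi^2$-divergence gives
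$$H_{\mathcal V}(Y)\ge H(Y)\ge\log2-(\mathbb EY)^2\ge\log2-\epsilon .$$
Lemma 2 gives $H_{\mathcal V}(Y|X)\le\log2-2\epsilon$. Thus $I_{\mathcal V}\ge\epsilon$, and the detector applies. Since $m\ge1/\epsilon\ge B^2/\delta^2$, Theorems 4 and 3 give (a) and (b).

For (c), apply Lemma 2 to empirical distributions. It shows that
$$U(S)=B\sqrt{2\,(\log2-\underline H(S))}$$
is a certifier. Its value is at most $B\sqrt{2\epsilon}$ by Jensen's inequality. Apply Theorem 2 with $\eta=B\sqrt\epsilon$. □

## D Proofs of Optimality and the Results on VI-Growth

### Proof of Theorem 5

**(i)** We use the following result of Chan et al. (2014), in the form given by Diakonikolas and Kane (2016). If $p,q$ are distributions on $N$ points with $\max\{\|p\|_2,\|q\|_2\}\le b$, then $O(bN/\gamma^2)$ samples from each distinguish $p=q$ from $\|p-q\|_1\ge\gamma$, with any fixed confidence.

Following the splitting method of Diakonikolas and Kane, let $a_j$ count the unlabeled inputs in cell $j$. Split that cell into $1+a_j$ artificial subcells, and send each labeled example to a uniformly random subcell of its cell. Let $p$ be the resulting law of the subcell and label. Let $q$ be the same law with the label flipped. There are $N=2(d+v)\le4d$ outcomes, and $\|p\|_2=\|q\|_2$.

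If cell $j$ has probability $\rho_j$, then
$$\mathbb E\|p\|_2^2\le\sum_j\rho_j^2\,\mathbb E\frac1{1+a_j}\le\sum_j\frac{\rho_j}{v+1}\le\frac1v .$$
Thus $b=\sqrt{10/v}$ is valid with probability at least $0.9$. Random labels give $p=q$, and in general $\|p-q\|_1=2\operatorname{cor}(P)/B$. The cited tester gives the claimed refuter.

Finally, $H_{\mathcal V}(Y)\le\log2$, so Lemma 2 gives $\operatorname{cor}(P)\ge2I_{\mathcal V}$. The refuter is therefore a $(\delta/2)$-detector.

**(ii)** With random labels and cell counts $N_j$,
$$\mathbb E\operatorname{cor}(S)\le\frac Bm\,\mathbb E\sum_j\sqrt{N_j}\le B\sqrt{d/m}\le\epsilon .$$
Now use the upper bound in Lemma 2.

**(iii)** Let $X$ be uniform, and group the cells into $d/2$ pairs. In each pair, choose one cell uniformly at random to have label $+1$, and give the other label $-1$. Every resulting distribution has balanced labels and
$$H_{\mathcal V}(Y|X)=\ell(B)<0.13,\qquad I_{\mathcal V}>1/2 .$$

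With probability at least $1-2n/d$, none of the $n$ labeled examples falls in the pair containing the test point. On that event, the test label is uniform given everything the learner sees. Averaging over the labelings,
$$\mathbb EL(\hat h)\ge(1-2n/d)\log2. \tag{9}$$
Excess loss at most $1/4$ therefore forces $n\ge d/5$. □

### Proof of Theorem 6

We may assume that both labels have positive probability, since otherwise every term $IG^m_{\mathcal V_j}$ is zero and the claim is trivial. Fix the inputs, and let
$$F_j(y_1,\dots,y_m)=-m\widehat H_{\mathcal V_j}(S).$$
Since $|\ell(t)-\ell(-t)|=|t|$, changing one label changes $F_j$ by at most $B$.

At step $i$, draw future labels $\xi_{>i}$ independently from $P_Y$, and define
$$q_{ij}(y)\ \propto\ P_Y(y)\exp\big(\beta F_j(y_{<i},y,\xi_{>i})\big).$$
Hoeffding's lemma gives
$$\log\frac{q_{ij}(y_i)}{P_Y(y_i)}\ge\beta\Big[F_j(y_{\le i},\xi_{>i})-\sum_yP_Y(y)F_j(y_{<i},y,\xi_{>i})\Big]-\frac{\beta^2B^2}8 .$$
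Take expectations over an i.i.d. sample and sum over $i$. The brackets telescope to $m\,IG^m_{\mathcal V_j}$.

Now predict with the mixture $q_i$ of the $q_{ij}$, using weights proportional to $\prod_{l<i}q_{lj}(y_l)$. Then
$$\prod_iq_i(y_i)=\frac1k\sum_j\prod_iq_{ij}(y_i),$$
so its cumulative log-loss exceeds that of each $j$ by at most $\log k$. Inserting the query at a random position, as in the proof of Theorem 2, gives the claimed learner. □

### Proof of Corollary 6.1

Average Theorem 6 over the labelings used in (9). They all have the same uniform label marginal. By (9), the average gain of the learner is at most $2m/d$. Writing $a=2m/d+(\log k)/m$, we obtain
$$\mathbb E\max_jIG^m_{\mathcal V_j}\le\frac a\beta+\frac{\beta B^2}8 .$$
The choice $\beta=\sqrt{8a}/B$ makes the right side $B\sqrt{a/2}$. At least one labeling satisfies this bound, and every labeling has $I_{\mathcal V_d^{\rm hist}}>1/2$. □
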